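# Two-sided complexity estimates for Heaviside and ReLU networks with Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates based on $\mathcal L^1$-norms of output weights bound the number of units of a one-hidden-layer network from above. For mean-square approximation under the standard Gaussian measure, we find quantities that bound it from both sides. They are the $\ell^{2/3}$ quasi-norm (for Heaviside units) and the square root of the $\ell^{2/5}$ quasi-norm (for ReLU units) of the coefficients in an approximate expansion into ridge Hermite polynomials. For a target of norm at most one that lies within $\delta$ of a polynomial of degree $D$, the bounds agree up to a change of the error by $O(\delta)$ and factors polynomial in $D$, $1/\delta$ and the logarithm of the number of units. These factors do not depend on the input dimension, and the weights are unrestricted. As an application, approximating the product of $d$ inputs with fixed error in $(0,1)$ takes $(2e)^{d/2}$ Heaviside units or $(8e)^{d/4}$ ReLU units, against $2^d$ logistic units, all up to powers of $d$.

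*Keywords:* Neural networks; Model complexity; Variational norms; Inverse approximation theorems; Hermite expansions

## 1. Introduction

A standard way to build a small network is to write the target as a network with infinitely many units and then to sample from it. By the theorem of Maurey, Jones and Barron (Barron, 1993; Jones, 1992; Pisier, 1981), error $\varepsilon$ in a Hilbert space is reached with about

$$(s_G\|F\|_G/\varepsilon)^2$$

units from a dictionary $G$. Here $s_G$ is the supremum of the norms of the units and $\|F\|_G$ is the $G$-variation of $F$. Kůrková (2012) bounded this variation, under minimal assumptions, by the $\mathcal L^1$-norm of the output weights of any infinite network representing $F$. She presented this norm as a main factor in model complexity. On compact domains, all continuous sigmoidal functions induce the same variation as the Heaviside function (Kůrková, Kainen, & Kreinovich, 1997), so the estimate does not distinguish between them.

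The rate was later improved, and its worst-case order on balls in variation is known in each fixed dimension (Makovoz, 1996; Siegel & Xu, 2024). Such results do not say how many units a given function needs. Lower bounds are difficult because large output weights can cancel. Some therefore restrict the weights (Bortolotto, Ganacim, & Oliveira, 2026), while Vardi and Shamir (2020) remove large weights by adding layers. Shmalo (2026) controlled the weights of a ReLU network by its Lipschitz constant. Zhu and Ren (2026) controlled cancellation up to polynomial factors and obtained exponential lower bounds for particular targets with unrestricted weights.

We ask which quantity determines the number of units for an individual function of many variables, and we answer this for Gaussian inputs and the Heaviside and ReLU activations. The $\ell^1$-norm has to be replaced by the $\ell^{2/3}$ and $\ell^{2/5}$ quasi-norms, respectively (Theorem 3.3). For targets of bounded norm and Lipschitz constant, with a fixed slack in the error, our upper and lower bounds differ only by logarithmic factors, uniformly in the dimension.

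For $x_1x_2\cdots x_d$ and any fixed error in $(0,1)$, we obtain the following numbers of units, up to powers of $d$.

| | Number of units |
|---|---|
| Estimate based on variation, any dictionary of ridge functions | no better than $e^d\approx2.718^d$ |
| Heaviside, necessary and sufficient | $(2e)^{d/2}\approx2.332^d$ |
| ReLU, necessary and sufficient | $(8e)^{d/4}\approx2.159^d$ |
| Logistic, necessary and sufficient | $2^d$ |

The construction in the last row is due to Lin, Tegmark, and Rolnick (2017). The exponents $2/3$ and $2/5$ are familiar from free-knot splines in one variable (DeVore, 1998; Petrushev, 1988). Our main contribution is an inverse estimate with these exponents in which the dimension does not appear (Theorem 3.2).

Section 2 fixes notation. Section 3 defines the quasi-norms, states the main results and proves the upper estimate. Section 4 reduces the inverse estimate to networks with moderate weights, and Section 5 proves it for them. Section 6 treats products of numbers and of matrices, and Section 7 is a discussion. Standard tools are listed in the Appendix.

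## 2. Hermite transforms of perceptron networks

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and $\varphi$ the one-dimensional Gaussian density. We write $\|\cdot\|$ for the norm of $\mathcal L^2(\gamma)$, $\|\cdot\|_1$ for the norm of $\mathcal L^1(\mathbb R)$, and $|\cdot|$ for Euclidean norms of vectors and tensors. The letters $C,c$ denote positive absolute constants, which may change from line to line.

Throughout, $k\in\{0,1\}$, $\sigma_0=\vartheta$ is the Heaviside function, and $\sigma_1(t)=t\vartheta(t)$ is the ReLU. Put

$$G_k=\{x\mapsto\sigma_k(v\cdot x-b)\mid v\in\mathbb R^d,\ b\in\mathbb R\}.$$

The set $\operatorname{span}_nG_k$ consists of all linear combinations of $n$ elements of $G_k$. We denote by $N_k(F,\varepsilon)$ the least $n\ge1$ for which this set contains an $f$ with $\|F-f\|\le\varepsilon$.

Let $h_m$ be the orthonormal Hermite polynomials and $\psi_m=h_m\sqrt\varphi$. The Hermite expansion assigns to $f\in\mathcal L^2(\gamma)$ symmetric tensors $T_m(f)$ of order $m$ such that

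$$\|f\|^2=\sum_m|T_m(f)|^2,\qquad T_m\big(g(u\cdot x)\big)=\langle g,h_m\rangle\,u^{\otimes m}\quad(|u|=1).$$

We write $f_{\le m}$ for the orthogonal projection of $f$ on the polynomials of degree at most $m$.

Every $f\in\operatorname{span}_nG_k$ has the form

$$f(x)=f_0(x)+\sum_{i=1}^nw_i\,\varphi(b_i)^{-1/2}\sigma_k(u_i\cdot x-b_i),\qquad|u_i|=1,\tag{1}$$

where $f_0$ is a polynomial of degree at most $k$. Integration by parts gives, for $m>k$,

$$T_m(f)=\alpha_m\sum_iw_i\,\psi_{m-k-1}(b_i)\,u_i^{\otimes m},\qquad\alpha_m=\sqrt{(m-k-1)!/m!}.\tag{2}$$

Replacing $(w_i,u_i,b_i)$ by $((-1)^{k+1}w_i,-u_i,-b_i)$ leaves $f$ unchanged almost everywhere, after an adjustment of $f_0$. To *orient the units towards* $v$ means to use this freedom so that $u_i\cdot v\ge0$ for all $i$.

## 3. Quasi-norms induced by ridge polynomials

For a polynomial $g$ and $0<p\le1$, define

$$\|g\|_{(p)}=\inf\Big\{\Big(\sum_r|a_r|^p\Big)^{1/p}\ \Big|\ g(x)=\sum_ra_rh_{j_r}(u_r\cdot x),\ |u_r|=1\Big\},$$

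where the sums are finite. For a symmetric tensor $T$ of order $j$, define $\|T\|_{(p)}$ in the same way from decompositions $T=\sum a_ru_r^{\otimes j}$. The $p$-th power of this quasi-norm is subadditive, and $\|g\|_{(p)}^p=\sum_j\|T_j(g)\|_{(p)}^p$.

For $p=1$ we obtain a variational norm. Its dual description (Kůrková, 2012, Theorem 4.1) reads

$$\|T\|_{(1)}=\max\{\langle q,T\rangle\mid|q(u)|\le1\text{ for }|u|=1\},\qquad q(u):=\langle q,u^{\otimes j}\rangle,\tag{3}$$

where $q$ ranges over symmetric tensors. From now on,

$$p=\frac2{2k+3}.$$

**Theorem 3.1 (direct estimate).** *Let $g$ be a polynomial of degree at most $D$, and let $D,n\ge1$. There is a linear combination $f$ of at most $Cn(D+\log n)$ elements of $G_k$ with*

$$\|g-f\|\le CD\,\|g\|_{(p)}\,n^{-k-1}.$$

**Theorem 3.2 (inverse estimate).** *Let $f\in\operatorname{span}_nG_k$, $D\ge1$ and $0<\delta<1$. There is a polynomial $g$ of degree at most $D$ with*

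$$\|f_{\le D}-g\|\le\delta\|f\|,\qquad\|g\|_{(p)}\le\big(2D+\log(n/\delta)\big)^C\,n^{k+1}\,\|f\|.$$

The powers of $n$ in these theorems match. To combine them, put

$$V_k(F,\varepsilon,D)=\max\Big(1,\ \inf\big\{\|g\|_{(p)}^{1/(k+1)}\ \big|\ \deg g\le D,\ \|F-g\|\le\varepsilon\big\}\Big).$$

**Theorem 3.3.** *Let $0<\varepsilon,\delta<1$ and $D\ge1$. Let $F\in\mathcal L^2(\gamma)$ satisfy $\|F\|\le1$ and $\|F-F_{\le D}\|\le\delta$. Write $N=N_k(F,\varepsilon)$ and $V=V_k(F,\varepsilon,D)$. Then, in every dimension,*

(i) $N_k(F,\varepsilon+\delta)\le C(D/\delta)^2\,V\log(2V)$;

(ii) $V_k(F,\varepsilon+2\delta,D)\le\big(2D+\log(N/\delta)\big)^C\,N$.

**Proof.** For (i), use Theorem 3.1 with $n=\lceil CDV/\delta\rceil$. For (ii), take a network $f$ with $N$ units and $\|F-f\|\le\varepsilon$. Then $\|f\|\le2$ and $\|F-f_{\le D}\|\le\varepsilon+\delta$. Apply Theorem 3.2 with $\delta/2$. □

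Since $\sum_mm|T_m(F)|^2=\int|\nabla F|^2d\gamma$, every $K$-Lipschitz $F$ satisfies $\|F-F_{\le D}\|\le\delta$ for $D\ge K^2/\delta^2$.

The direct estimate follows by stratified sampling, in the spirit of Makovoz (1996).

**Proof of Theorem 3.1.** We first approximate one profile $h=h_j$ with $j\le D$. Let $B=\lceil C\sqrt{D+\log n}\,\rceil$. Let $\tilde h$ equal $h$ on $[-B,B]$ and continue on each side as the Taylor polynomial of degree $k$. By Taylor's formula, the bound $\|\sigma_k(\cdot-|b|)\|\le C\sqrt{\varphi(b)}$ and (A1), we have $\|h-\tilde h\|\le n^{-2}$. Up to a polynomial of degree $k$, which costs at most three units,

$$\tilde h(t)=\int_{-B}^Bh^{(k+1)}(b)\,\sigma_k(t-b)\,db.$$

Given an integer $J\ge1$, divide $[-B,B]$ into intervals $I$ of length $1/(BJ)$. For $b\in I$, write $\sigma_k(t-b)=\bar\sigma_b(t)+\eta_b(t)$ as follows. If $k=0$, then $\bar\sigma_b$ is the unit with its knot at the right end of $I$. If $k=1$, it is the convex combination of the two units with knots at the ends of $I$ whose mean knot is $b$. In both cases $\eta_b$ vanishes outside $I$ and $|\eta_b|\le|I|^k$.

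Replace each $\int_Ih^{(k+1)}(b)\eta_b\,db$ by $|I|h^{(k+1)}(b_I)\eta_{b_I}$, with independent uniform points $b_I\in I$. This gives a random network with at most $CB^2J$ units and mean $\tilde h$. As $\varphi$ varies by a bounded factor on each $I$, its variance in $\mathcal L^2(\gamma)$ is at most

$$CJ^{-2k-2}\|h^{(k+1)}\|^2\le CD^2J^{-2k-2}.$$

Now let $0\ne g=\sum a_rh_{j_r}(u_r\cdot x)$, with $j_r\le D$ and $W:=(\sum|a_r|^p)^{1/p}\le2\|g\|_{(p)}$. Put $t_r=n|a_r|^p/W^p$. Then $\sum t_r=n$ and $a_r^2=W^2(t_r/n)^{2k+3}$.

Treat the terms independently. If $t_r\ge1$, use $J=\lceil t_r\rceil$. If $t_r<1$, use $J=1$, keep the term with probability $t_r$, and divide it by $t_r$. In both cases the variance is at most $CD^2W^2n^{-2k-3}t_r$.

The sum has variance at most $CD^2W^2n^{-2k-2}$ and bias at most $Wn^{-2}$. Its expected number of units is at most $CB^2n$. Markov's inequality gives the required realization. □

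## 4. Reduction to moderate output weights

The argument of Section 5 produces small errors that are multiplied by the weights $w_i$. We therefore first bound these weights. We examine the jumps of the network along random lines, a device also used by Zhu and Ren (2026).

**Proposition 4.1.** *Let $f\in\operatorname{span}_nG_k$, $\|f\|\le1$, $D\ge1$ and $0<\delta<1$. There is a function $f^*$ of the form (1), with $2n$ units and $|w_i|\le(2nD/\delta)^C$, such that*

$$\|(f-f^*)_{\le D}\|\le\delta,\qquad\|f^*_{\le m}\|\le2+m^{1/4}(2n)^{-1/2}\quad(m\ge1).$$

**Proof.** After a rotation, $f$ depends on at most $n$ coordinates, so assume $d\le n$. Put $H=C_0nD/\delta$ and $\rho=H^{-A}$, where first $A$ and then $C_0$ are chosen as large absolute constants. The symbol $\Pi$ denotes factors $H^C$ with $C$ independent of $A$ and $C_0$.

Choose $B\in[H^2,2H^2]$ such that no $|b_i|$ lies in $(B,B+H)$. On the ball $\mathcal B=\{|x|<B+H\}$, the units with $|b_i|>B$ are polynomials. Thus on $\mathcal B$,

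$$f=f_0+\sum_{i\in I}a_i\ell_i^k\,\vartheta(\ell_i),\qquad\ell_i(x)=u_i\cdot x-b_i,\quad|b_i|\le B,$$

with $\deg f_0\le k$. With positive probability, a random unit vector has inner products of modulus at least $H^{-2}$ with all $u_i$. Orient the units towards such a vector and merge equal ones. The points $\pi_i=(u_i,b_i)$ are then distinct and satisfy $|\pi_i+\pi_{i'}|\ge H^{-2}$.

*Step 1: one cluster.* Let $0<r\le\rho$. Suppose that the points indexed by $S\subseteq I$ have diameter at most $nr$ and distance at least $r$ from the other points. Fix $o\in S$ and put $R_S=\sum_{i\in S}a_i\ell_i^k$. We claim that

$$|R_S(x)|\le\Pi\,\big(r\varphi(b_o)\big)^{-1/2}\big(1+|x|+|\ell_o(x)|/r\big)^k.\tag{4}$$

Consider the line $y+tu_o$, where $y$ is standard Gaussian in $u_o^\perp$. For $i\in S$, let $t_i$ be the zero of $\ell_i$ on it. For $i'\notin S$, the value $\ell_{i'}(y+t_iu_o)$ is an affine function of $y$. Its coefficient vector has length $|\pi_{i'}-\beta\pi_i|$, where $\beta=(u_{i'}\cdot u_o)/(u_i\cdot u_o)$. This length bounds $\big||\beta|-1\big|$, so it is at least

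$$\frac{\min_\pm|\pi_{i'}\pm\pi_i|}{B+2}\ge\frac r{B+2}.$$

By (A2) and Markov's inequality, with probability at least $1/2$ we have

$$|y|\le10\sqrt d,\qquad\int f(y+tu_o)^2\varphi(t)\,dt\le10,\qquad|\ell_{i'}(y+t_iu_o)|\ge r/\Pi$$

for all $i\in S$ and $i'\in I\setminus S$.

For such $y$, take a smooth function $\chi(t)$ that equals one near each $t_i$, $i\in S$, and whose support meets no hyperplane from $I\setminus S$. We can arrange that $|\chi^{(a)}|\le\Pi r^{-a}$ for $a\le2$ and that the support lies in $|t-b_o|\le\Pi r\le1/B$. There the line stays in $\mathcal B$ and $\varphi(t)\ge c\varphi(b_o)$.

Integrate $f$ against the $(k+1)$-st derivative of $(t-b_o)^a\chi(t)$. The Cauchy–Schwarz inequality gives

$$\Big|\sum_{i\in S}a_i(u_i\cdot u_o)^k(t_i-b_o)^a\Big|\le\Pi\,r^{a-k-1/2}\varphi(b_o)^{-1/2},\qquad0\le a\le k.$$

For $k=0$ this is (4). For $k=1$, the case $a=0$ bounds the slope of $R_S$ in the direction $u_o$. The case $a=1$ bounds $R_S(y+b_ou_o)$ with probability at least $1/2$, and hence bounds its coefficients by (A2). This proves (4).

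*Step 2: merging clusters.* Call the components of the graph with edges $|\pi_i-\pi_{i'}|<\rho$ the top clusters. If a cluster $S$ is not a singleton, let $r$ be the least number such that edges of length at most $r$ connect it. Its children are its components for edges shorter than $r$. Continuing gives at most $2n$ clusters. Step 1 applies to top clusters with $r=\rho$, and to each child with the $r$ of its parent.

Choose an index $o(S)$ in each cluster and put

$$f'=f_0+\sum_{S\text{ top}}R_S\,\vartheta(\ell_{o(S)}).$$

On $\mathcal B$, telescoping gives

$$f-f'=\sum_{S'\text{ child of }S}R_{S'}\big(\vartheta(\ell_{o(S')})-\vartheta(\ell_{o(S)})\big).$$

Within $\mathcal B$, each term is supported in a slab $|\ell_{o(S')}|\le\Pi r$ of measure at most $\Pi r\varphi(b_{o(S')})$. By (4), $(f-f')1_{\mathcal B}$ has norm at most $\Pi$. It is supported in $2n$ slabs of width $\Pi\rho$.

By (A1), a polynomial of degree at most $m$ has at most a fraction $C\omega\sqrt m$ of its squared norm in a slab of width $\omega$. Therefore

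$$\big\|\big((f-f')1_{\mathcal B}\big)_{\le m}\big\|\le\Pi\rho^{1/2}m^{1/4}.\tag{5}$$

*Step 3: tails and conversion to units.* By (4),

$$|f'-f_0|\le\Pi\rho^{-3/2}\varphi(B)^{-1/2}(1+|x|).$$

Since $\|f'1_{\mathcal B}\|\le\Pi$, the polynomial $f_0$ satisfies a bound of the same form. Gaussian concentration now gives $\|f'1_{\mathcal B^c}\|\le\Pi\rho^{-3/2}\exp(-BH/4)$. By (A3), $\|(f1_{\mathcal B^c})_{\le D}\|\le3^{D/2}\exp(-B^2/8)$. Both quantities are below $\delta/4$.

If $k=0$, put $f^*=f'$. If $k=1$, replace each $R_S\vartheta(\ell_o)$ in $f'$ by

$$\frac{\sigma_1(\ell_o+\eta R_S)-\sigma_1(\ell_o)}\eta,\qquad\eta=\rho^6\varphi(b_o)^{1/2}.$$

The change is bounded by $|R_S|$ and vanishes unless $|\ell_o|\le\eta|R_S|$. Its norm is at most $\Pi\rho^{3/4}$ on $\mathcal B$, and it obeys the preceding tail bound outside $\mathcal B$. The new biases are within $1/B$ of the old ones. In both cases, therefore, $|w_i|\le\Pi\rho^{-6}$. Together with (5), these estimates prove the proposition. □

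## 5. Quasi-norms of functions computed by networks

In this section, $f$ has the form (1) and satisfies

$$\|f_{\le m}\|\le2+m^{1/4}n^{-1/2}\qquad(m\ge1).\tag{6}$$

Let $H=\max(2,n,D,1/\delta,|w_1|,\dots,|w_n|)$ and $L=\lceil A\log H\rceil$, with a new large absolute constant $A$. The symbol $\Gamma$ denotes factors $(DL)^C$. A quantity is *negligible* if it is at most $(HL)^C\exp(-cL)$. Here $C$ and $c$ do not depend on $A$. The finite sums below have at most $(HL)^C$ terms, so negligible errors can be summed. They are at most $H^{-10}$ once $A$ is large.

### 5.1. Localization of biases and directions

For an even function $\Psi$, put

$$K_\Psi(t,b)=\sum_m\Psi\big(\sqrt{m+1/2}\big)\psi_m(t)\psi_m(b).$$

**Lemma 5.1.** *Let $1\le\lambda\le(HL)^C$. Suppose that $\Psi$ is supported in $[-4\lambda,4\lambda]$, $|\Psi|\le C$ and $|\Psi^{(L)}|\le(\Gamma/\lambda)^L$. Then the integral of $|K_\Psi(t,b)|$ over $|t-b|>4\Gamma/\lambda$ is negligible, uniformly in $b$.*

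**Proof.** Put $\tau=4\Gamma/\lambda$. Write $\Psi=\Psi_1+\Psi_2$, where $\hat\Psi_1$ is $\hat\Psi$ times a fixed smooth even cutoff, scaled to equal one on $[-\tau/2,\tau/2]$ and to vanish outside $[-\tau,\tau]$. By (A4), $K_{\Psi_1}$ vanishes for $|t-b|>\tau$.

From $|\hat\Psi(\omega)|\le8\lambda(\Gamma/(\lambda|\omega|))^L$ we get $|\Psi_2|\le C\Gamma2^{-L}$. Since $\Psi_1$ is the convolution of $\Psi$ with a rescaled Schwartz function, also $|\Psi_2(\xi)|\le(HL)^C(1+|\xi|)^{-12}$. Take the geometric mean of these bounds and sum over $m$ using (A1). □

To localize directions, we use the covariant measurement from quantum state estimation (Hayashi, 1998). Give $\mathbb C^d$ the standard complex Gaussian measure, and put

$$\Phi_i^M(\zeta)=(\zeta\cdot u_i)^M/\sqrt{M!}.$$

Then $\langle\Phi_i^M,\Phi_{i'}^M\rangle=(u_i\cdot u_{i'})^M$. Let $\mathbb P_i^M$ be the probability measure with density $|\Phi_i^M|^2$. Under it,

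$$\zeta=\beta u_i+\zeta^\perp,\tag{7}$$

where $|\beta|^2$ has the Gamma distribution with shape $M+1$, and $\zeta^\perp$ is an independent standard complex Gaussian vector in $u_i^\perp$. For unit vectors, let $\operatorname{dist}(u,v)$ be the sine of the angle between them. This is a metric on lines.

**Lemma 5.2.** *For every integer $M\ge M_0:=DL^4$, there are a partition of $\mathbb C^d$ into at most $n$ regions $S$, unit vectors $v_S$, and a relation $i\sim S$ such that:*

(i) *each $i$ is related to at most $L$ regions;*

(ii) *$i\sim S$ implies $\operatorname{dist}(u_i,v_S)^2\le CL^3/M$;*

(iii) *the regions not related to $i$ have negligible total $\mathbb P_i^M$-measure.*

**Proof.** Put $\rho=3\sqrt{L/M}$. We partition the indices by the region-growing argument (Awerbuch & Peleg, 1990). Around an available direction, increase a radius in steps of $2\rho$ until the next step would at most double the number of available indices inside. Make the inner indices a block, and set those in the next shell aside for the current round. Repeat until no index is available.

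Each round assigns at least half of the remaining indices, and its blocks are more than $2\rho$ apart. Thus the blocks have radius at most $2\rho\log_2n$, and a ball of radius $\rho$ meets at most $1+\log_2n$ of them.

Assign $\zeta$ to the block containing the first maximizer of $|\zeta\cdot u_i|$. This defines the regions. Let $v_S$ be the center of the block, and write $i\sim S$ if the block has a direction within $\rho$ of $u_i$. This gives (i) and (ii).

In (7), except with negligible probability, $|\beta|^2\ge M/2$ and $|\zeta^\perp\cdot u_{i'}|\le\sqrt L\operatorname{dist}(u_i,u_{i'})$ for all $i'$. A maximizer at distance $s$ from $u_i$ then satisfies $|\beta|s^2/2\le s\sqrt L$. Hence $s\le\rho$, which gives (iii). □

### 5.2. An estimate at one angular scale

Fix $M$ with $M_0\le M\le(HL)^C$. Let $\mathbb E_i$ be the expectation for $\mathbb P_i^M\times\mathbb P_i^{4M}\times\mathbb P_i^M$. A *cell* is a set $Q=S\times S'\times\mathbb C^d$, where $S$ and $S'$ are regions of orders $M$ and $4M$. Write $i\sim Q$ if $i$ is related to both, and let $n_Q$ be the number of such $i$. Then $\sum_Qn_Q\le L^2n$. In all expressions belonging to $Q$, the units are oriented towards $v_S$.

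**Lemma 5.3.** *Let $g$ be a measurable function on $(\mathbb C^d)^3$ with values in $[-1,1]$. Let $\nu_Q$ be the signed measure that has mass $w_i\mathbb E_i(g1_Q)$ at $b_i$ for each $i\sim Q$. Then, for $0\le a\le D$,*

$$\Big(\sum_Q\Big|\int\psi_a\,d\nu_Q\Big|^p\Big)^{1/p}\le\Gamma Mn^{k+1}.$$

**Proof.** Choose an even $\theta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $|\theta^{(s)}|\le(CL)^s$ for $s\le L$. Such a function is obtained by repeated convolution of indicators. Put

$$P_\lambda\nu(t)=\int K_{\theta(\cdot/\lambda)}(t,b)\,d\nu(b),\qquad\lambda_0=10\sqrt M.$$

In Steps 1 to 3 we prove, for dyadic multiples $\lambda$ of $\lambda_0$ with $\lambda_0\le\lambda\le\Gamma n\lambda_0$, that

$$\sum_Q\|(P_{2\lambda}-P_\lambda)\nu_Q\|_1\le\Gamma M^{1/4}n^{1/2}\lambda^{k+1/2}.\tag{8}$$

*Step 1: finer cells.* Add a fourth independent variable, of order $\lambda^2/100$, and refine the cells to $\tilde Q=Q\times S''$. Extend the relation $\sim$ accordingly, so that $\sum n_{\tilde Q}\le L^3n$. Let $\Phi_i$ be the product of the four functions $\Phi_i^{\,\cdot}$. Then

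$$\langle\Phi_i,\Phi_{i'}\rangle=(u_i\cdot u_{i'})^{M_*},\qquad M_*=6M+\lambda^2/100.$$

For $m>k$, let $\omega_m=\theta(\xi/2\lambda)-\theta(\xi/\lambda)$ with $\xi=\sqrt{m-k-1/2}$. Put $\mu=m-2M_*$. Whenever $\omega_m\ne0$, we have $\lambda^2/2\le\mu\le m\le17\lambda^2$.

Fix $\tilde Q$, take $v=\pm v_{S''}$ with $v\cdot v_S\ge0$, and write $u_i=\kappa_iv+z_i$ with $z_i\perp v$. There is an integer $r$ of order $L^3$, with $r\le\mu/8$, such that $i\sim\tilde Q$ implies $\kappa_i>0$ and $\mu|z_i|^2\le r/3$. For $0\le s\le r$, define

$$B_{i,s}(\mu)=\binom{\mu/2}s\kappa_i^{\mu-2s}|z_i|^{2s},$$

$$K_{i,s}(t)=\sum_m\omega_mB_{i,s}(\mu)\,\psi_{m-k-1}(t)\,\psi_{m-k-1}(b_i).$$

We have

$$\binom{\mu/2}s^2\Big/\binom\mu{2s}=4^{-s}\binom{2s}s\prod_{l=0}^{s-1}\frac{\mu-2l}{\mu-2l-1}\le2.\tag{9}$$

In particular, $|B_{i,s}|\le2$ for every $i$.

Now let $i\sim\tilde Q$. Taylor's formula for $1=(\kappa_i^2+|z_i|^2)^{\mu/2}$ gives

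$$\Big|1-\sum_{s\le r}B_{i,s}(\mu)\Big|\le\frac{(\mu|z_i|^2/2)^{r+1}}{(r+1)!}\le2^{-r}.\tag{10}$$

The function $B_{i,s}$ is entire in $\mu$. If $\mu$ moves by a complex amount of modulus at most $\mu/(4r)$, the binomial coefficient and the power of $\kappa_i$ each grow by a factor of at most two. By Cauchy's estimates, Lemma 5.1 applies to $\omega_mB_{i,s}(\mu)$ as a function of $\xi$. Hence $K_{i,s}$ is negligible in $\mathcal L^1$ outside $|t-b_i|\le\Gamma/\lambda$.

*Step 2: an energy bound.* Let $\hat z_i=z_i/|z_i|$, or any unit vector if $z_i=0$. Put $y_i=(1_{\tilde Q}\Phi_i)\otimes\hat z_i^{\otimes s}$, and consider the operators

$$Y_{\tilde Q,s}(t)=\sum_{i=1}^nw_iK_{i,s}(t)\,y_iy_i^*.$$

By (2), the coefficient of $\psi_{m-k-1}(t)$ in this operator is obtained from $\omega_m\alpha_m^{-1}T_m(f)$ in four steps:

1. Apply the isometry $u_i^{\otimes m}\mapsto\Phi_i\otimes\overline{\Phi_i}\otimes u_i^{\otimes\mu}$.
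2. Restrict the first two factors to $\tilde Q\times\tilde Q$.
3. On the last factor, apply $u_i^{\otimes\mu}\mapsto\binom\mu{2s}^{1/2}\kappa_i^{\mu-2s}z_i^{\otimes2s}$. This is a contraction on symmetric tensors, since it extracts the component of degree $2s$ in $v^\perp$.
4. Multiply by a scalar, which is at most two by (9).

The sets $\tilde Q\times\tilde Q$ are disjoint. Parseval's identity in $t$ and (6) therefore give

$$\sum_{\tilde Q}\int\|Y_{\tilde Q,s}(t)\|_{\rm HS}^2\,dt\le C\lambda^{2k+2}\|f_{\le17\lambda^2}\|^2\le\Gamma M^{1/2}\lambda^{2k+2},\tag{11}$$

where HS denotes the Hilbert–Schmidt norm.

*Step 3: small rank.* Let $n_{\tilde Q}(t)$ count the indices $i\sim\tilde Q$ with $|t-b_i|\le\Gamma/\lambda$. These contribute an operator of rank at most $n_{\tilde Q}(t)$ to $Y_{\tilde Q,s}(t)$. The other terms have negligible trace norm after integration in $t$. For $i\sim\tilde Q$ this follows from Step 1. For the remaining indices, $\|y_i\|^2$ is negligible by Lemma 5.2(iii).

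The trace norm is at most the square root of the rank times the Hilbert–Schmidt norm. So, with $g$ acting by multiplication and up to an error negligible in $\mathcal L^1$,

$$|\operatorname{tr}(gY_{\tilde Q,s}(t))|\le n_{\tilde Q}(t)^{1/2}\,\|Y_{\tilde Q,s}(t)\|_{\rm HS}.$$

By (10) and Lemma 5.2(iii), the sum of these traces over $s\le r$ and over the refinements of $Q$ equals $(P_{2\lambda}-P_\lambda)\nu_Q(t)$, again up to a negligible error. Also $\sum_{\tilde Q}\int n_{\tilde Q}(t)\,dt\le\Gamma n/\lambda$. The Cauchy–Schwarz inequality and (11) now prove (8).

*Step 4: from high to low frequencies.* We use the $\mathcal L^1$ uncertainty argument of Logan (see Donoho & Stark, 1989). Fix a power of two $N\le2n$, and consider the cells with $N/2<n_Q\le N$.

By Lemma 5.1, $P_\Lambda\nu_Q$ is negligible in $\mathcal L^1$ outside a set of measure $\Gamma N/\Lambda$. By (A1), $\sup|P_{\lambda_0}\nu_Q|\le C\lambda_0\|P_{\lambda_0}\nu_Q\|_1$. For a suitable dyadic multiple $\Lambda\le\Gamma N\lambda_0$ of $\lambda_0$, that set thus carries at most half of the $\mathcal L^1$-norm of $P_{\lambda_0}\nu_Q$. Integrating over its complement gives, up to a negligible error,

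$$\Big|\int\psi_a\,d\nu_Q\Big|\le\|P_{\lambda_0}\nu_Q\|_1\le2\|(P_\Lambda-P_{\lambda_0})\nu_Q\|_1.$$

By (8), the sum of the left sides over these cells is at most

$$\Gamma M^{(k+1)/2}n^{1/2}N^{k+1/2}.$$

There are at most $2L^2n/N$ such cells, and $1/p-1=k+1/2$. Passing from $\ell^1$ to $\ell^p$ therefore costs a factor of at most $\Gamma(n/N)^{k+1/2}$. The powers of $N$ cancel, leaving at most $\Gamma Mn^{k+1}$. It remains to sum the $p$-th powers over the at most $L$ values of $N$. □

### 5.3. Summation over the scales

**Proposition 5.4.** *For $k<j\le D$, the tensor $T_j(f)$ is within Euclidean distance $H^{-4}$ of a symmetric tensor $U$ with $\|U\|_{(p)}\le\Gamma n^{k+1}$.*

**Proof.** For a unit vector $v$ and a matrix $X$, put

$$J_v(X)=v^{\otimes j}+j\operatorname{Sym}\big(v^{\otimes(j-1)}\otimes(I-vv^T)Xv\big).$$

Let $q$ be as in (3), and let $\nabla q$ be its gradient on the sphere. Then $\langle q,J_v(X)\rangle=q(v)+\nabla q(v)^TXv$. Bernstein's inequality on great circles shows that $|\nabla q|\le j$ and that $\nabla q$ is $Cj^2$-Lipschitz. Consequently,

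$$\|u^{\otimes j}-J_v(uu^T)\|_{(1)}\le Cj^2\operatorname{dist}(u,v)^2\qquad(u\cdot v\ge0).\tag{12}$$

Using the regions of order $M$, with the units in each inner sum oriented towards $v_S$, define

$$U_M=\sum_S\sum_{i\sim S}w_i\,\psi_{j-k-1}(b_i)\,\mathbb P_i^M(S)\,J_{v_S}(u_iu_i^T).$$

This does not depend on the signs of the centers, because $J_{-v}=(-1)^jJ_v$.

Let $M$ run through $M_0,4M_0,16M_0,\dots$, up to the first value $M_1\ge H^{10}M_0$. By (2) and (12), $U=\alpha_jU_{M_1}$ is within $H^{-5}$ of $T_j(f)$. There are at most $L$ scales. So it suffices to show that $U_{M_0}$ and each $U_{4M}-U_M$ have quasi-norm at most $\Gamma n^{k+1}$ after a negligible change in Euclidean norm.

Up to such a change, $U_{4M}-U_M=\sum_QZ_Q$, where

$$Z_Q=\sum_{i\sim Q}w_i\,\psi_{j-k-1}(b_i)\,\mathbb E_i(1_Q)\,(J_{v'}-J_v)(u_iu_i^T).$$

Here $v=v_S$ and $v'=\pm v_{S'}$ with $v\cdot v'\ge0$. Since $J_v$ is affine, $Z_Q$ is a tensor over a subspace spanned by $v$, $v'$ and two further vectors. Project a decomposition of $Z_Q$ onto this subspace and apply Carathéodory's theorem. At most $(j+1)^4$ terms remain, so

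$$\|Z_Q\|_{(p)}\le\Gamma\|Z_Q\|_{(1)}.\tag{13}$$

For each cell with $n_Q>0$, choose $q_Q$ attaining (3) for $Z_Q$. Put $\Theta_Q(X)=\langle q_Q,(J_{v'}-J_v)(X)\rangle$. For $i\sim Q$, (12) gives $|\Theta_Q(u_iu_i^T)|\le\Gamma/M$. The linear part of $\Theta_Q$ is a sum of two terms $a^TXa'$ with $|a||a'|\le\Gamma/\sqrt M$.

From the third random variable, form the matrix

$$X=(\operatorname{Re}\zeta_3\zeta_3^*-I)/M.$$

By (7), $\mathbb E_iX=u_iu_i^T$. Gaussian and Gamma tail bounds give, for fixed $a,a'$,

$$|a^T(X-u_iu_i^T)a'|\le C|a||a'|\sqrt{L/M}$$

except with negligible probability. Thus, for $i\sim Q$, we have $|\Theta_Q(X)|\le\Gamma/M$ except with negligible probability. Its second moment is at most $\Gamma$, so truncation at $\pm\Gamma/M$ changes its mean negligibly.

On each $Q$, let $g$ be this truncated function multiplied by $M/\Gamma$. Put $g=0$ on cells with $n_Q=0$. The third variable is independent of the event $Q$, so up to a negligible error,

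$$\|Z_Q\|_{(1)}=\frac\Gamma M\int\psi_{j-k-1}\,d\nu_Q.$$

Lemma 5.3 and (13) give $\|\sum_QZ_Q\|_{(p)}\le\Gamma n^{k+1}$.

For $U_{M_0}$, use $J_v$ in place of $J_{v'}-J_v$. The same estimates hold, because powers of $M_0$ are absorbed in $\Gamma$. □

**Proof of Theorem 3.2.** Assume $\|f\|=1$. Apply Proposition 4.1 with $\delta/2$, and then apply Proposition 5.4 to $f^*$ for each $k<j\le D$. The components of degree at most $k$ are single ridge polynomials of bounded norm. Adding all components gives a polynomial $g$ with $\|g\|_{(p)}\le\Gamma n^{k+1}$ and

$$\|f_{\le D}-g\|\le\delta/2+DH^{-4}\le\delta.$$

Finally, $L\le C\log(2nD/\delta)$. □

## 6. Model complexity of products

The quasi-norms can be bounded from below by a variant of the angle argument of Kůrková (2012, Section 4). The test functional is now required to annihilate the largest terms of the expansion.

**Lemma 6.1.** *Let $T=T_j(F)$. Suppose that for any $m\le R$ unit vectors there is a tensor $T'$ such that*

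- *$|T'|\le1$ and $\langle T',T\rangle\ge1-m/R$;*
- *$\langle T',u^{\otimes j}\rangle$ vanishes at the given vectors and has modulus at most $\tau$ on the unit sphere.*

*Let $0<\varepsilon<1$. Then every polynomial $g$ with $\|F-g\|\le\varepsilon$ satisfies*

$$\|g\|_{(p)}\ge c_\varepsilon R^{k+1/2}/\tau,$$

*where $c_\varepsilon>0$ depends only on $\varepsilon$. Every sum of ridge functions from $\mathcal L^2(\gamma)$ that is within $\varepsilon$ of $F$ has at least $(1-\varepsilon)R$ terms.*

**Proof.** Write $T_j(g)=\sum a_ru_r^{\otimes j}$ with $|a_1|\ge|a_2|\ge\cdots$. Take $T'$ for the first $m=\lfloor(1-\varepsilon)R/2\rfloor$ vectors. Then

$$\frac{1-\varepsilon}2\le\langle T',T_j(g)\rangle\le\tau\sum_{r>m}|a_r|\le\tau(m+1)^{1-1/p}\Big(\sum_r|a_r|^p\Big)^{1/p}.$$

For the last assertion, annihilate all directions of the sum. □

**Theorem 6.2.** *Let $F_d(x)=x_1\cdots x_d$ and fix $0<\varepsilon<1$. As $d\to\infty$,*

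$$N_0(F_d,\varepsilon)=(2e)^{d/2}\,d^{O(1)},\qquad N_1(F_d,\varepsilon)=(8e)^{d/4}\,d^{O(1)}.$$

*The least number of logistic units reaching error $\varepsilon$ is $2^dd^{O(1)}$. Here $d^{O(1)}$ denotes a factor between $d^{-C}$ and $d^C$.*

**Proof.** Put $\tau=\sqrt{d!/d^d}$, $s=\lfloor d/2\rfloor$ and $R=\binom ds$. Comparing Hermite tensors gives

$$F_d(x)=\frac1{2^d\tau}\sum_{\eta\in\{\pm1\}^d}\eta_1\cdots\eta_d\;h_d\big(\eta\cdot x/\sqrt d\big).$$

Hence $\|F_d\|_{(p)}\le2^{d(k+1/2)}/\tau$.

For $S\subseteq\{1,\dots,d\}$, let $E_S$ be the Hermite tensor of $\prod_{i\in S}x_i$. These tensors are orthonormal, and

$$T=T_d(F_d)=R^{-1/2}\sum_{|S|=s}E_S\otimes E_{S^c}.$$

Let $\mathcal E_a$ be the span of the $E_S$ with $|S|=a$. By Maclaurin's inequality, the projection of $u^{\otimes a}$ on $\mathcal E_a$ has squared norm at most $a!\binom dad^{-a}$. The product of these bounds for $a=s$ and $a=d-s$ is $R\tau^2$. So, for every orthogonal projection $P$ in $\mathcal E_s$,

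$$|\langle(P\otimes I)T,u^{\otimes d}\rangle|\le\tau.$$

Given $m$ unit vectors, choose $P$ of corank at most $m$ that annihilates the projections of their $s$-th tensor powers. Then $T'=(P\otimes I)T$ satisfies the assumptions of Lemma 6.1.

As $R=2^dd^{O(1)}$ and $1/\tau=e^{d/2}d^{O(1)}$, we obtain, for each fixed $\varepsilon'\in(0,1)$,

$$V_k(F_d,\varepsilon',d)=\big(2^{k+1/2}e^{1/2}\big)^{d/(k+1)}d^{O(1)}.$$

Theorem 3.3, with $D=d$ and a small fixed $\delta$, gives both formulas.

For the logistic function $\sigma$, the lower bound is the last assertion of Lemma 6.1. For the upper bound we follow Lin et al. (2017). Choose $b$ with $\sigma^{(d)}(b)\ne0$. As $t\to0$,

$$\frac1{(2t)^d\sigma^{(d)}(b)}\sum_\eta\eta_1\cdots\eta_d\,\sigma(b+t\eta\cdot x)\longrightarrow F_d(x).$$

Since $\sigma^{(d)}$ is bounded, the left side is dominated by a multiple of $|F_d|$. The convergence therefore holds in $\mathcal L^2(\gamma)$. □

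Every ridge function $g$ satisfies $|\langle F_d,g\rangle|\le\tau\|g\|$. So, for any bounded dictionary $G$ of ridge functions, each $F$ within $\varepsilon$ of $F_d$ has $s_G\|F\|_G\ge(1-\varepsilon)/\tau$. This gives the first row of the table in Section 1.

Because our estimates do not depend on the dimension, they also distinguish polynomial growth rates.

**Corollary 6.3.** *Let $F(X,Y,Z)=m^{-3/2}\operatorname{tr}(XYZ)$, where the three $m\times m$ matrices have independent standard Gaussian entries. For fixed $0<\varepsilon<1$ and large $m$,*

$$N_0(F,\varepsilon)\ge m^{5/2}/\log^Cm,\qquad N_1(F,\varepsilon)\ge m^{9/4}/\log^Cm,$$

*while $O(m^{2.38})$ logistic units suffice.*

**Proof.** Given some directions, let $P$ be the orthogonal projection in the space of matrices whose kernel is spanned by their $X$-components. Put $F'(X,Y,Z)=F(P(X),Y,Z)$. Then

$$\langle F',F\rangle=\|F'\|^2=\operatorname{rank}(P)/m^2.$$

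Also $\langle T_3(F'),u^{\otimes3}\rangle=\sqrt6\,F'(u)$, which vanishes at the given directions and has modulus at most $m^{-3/2}$ on the sphere. Apply Lemma 6.1 with $R=m^2$ and Theorem 3.3 with $D=3$.

By Coppersmith and Winograd (1990), $F$ is a sum of $O(m^{2.38})$ products of three linear forms. Each product is a limit of networks with eight logistic units. □

## 7. Discussion

For Gaussian inputs, the number of Heaviside or ReLU units is described by an extremal problem for the coefficients of an expansion, as the theory of variational norms suggested. The exponent in this problem is smaller than one and depends on the activation. A small coefficient is best handled by sampling. A large one is handled by a spline with several parallel units, whose error decreases faster. Theorem 3.2 shows that, for the targets in Theorem 3.3, no choice of hyperplanes and weights improves on this construction by more than the stated factors.

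Since $\|g\|_{(2/3)}\le\|g\|_{(2/5)}$, we have $V_0\le V_1^2$. Up to the factors and the slack in Theorem 3.3, replacing ReLU units by Heaviside units therefore at most squares their number. Theorem 6.2 shows that some power loss does occur.

The proofs cover the standard Gaussian measure, mean-square error and these two activations. We have not optimized the powers of $D$ and of the logarithm. The extremal problem defining $V_k$ is not convex, and we give no algorithm for solving it.

## Appendix

The following standard facts are used above. For Hermite functions see Thangavelu (1993), and for Gaussian expansions see Janson (1997).

**(A1)** The functions $\psi_m$ are orthonormal in $\mathcal L^2(\mathbb R)$, and $h_m'=\sqrt m\,h_{m-1}$. Moreover,

$$|\psi_m|\le1,\qquad\|\psi_m\|_1\le C\sqrt{m+1},$$

$$\sum_{a\le m}\psi_a(t)^2\le C\sqrt{m+1},\qquad\psi_m(t)^2\le2^m\exp(-t^2/6).$$

The last two bounds follow from Mehler's formula.

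**(A2)** Let an affine function of a standard Gaussian vector have a coefficient vector, including the constant term, of length $\beta>0$. Then its modulus is at most $t\beta$ with probability at most $Ct$.

**(A3)** We have $\gamma\{|x|\ge\sqrt d+t\}\le\exp(-t^2/2)$. Every polynomial $q$ of degree at most $D$ satisfies $\|q\|_{\mathcal L^4(\gamma)}\le3^{D/2}\|q\|$.

**(A4)** Let $\Psi$ be an even Schwartz function whose Fourier transform $\hat\Psi(\omega)=\int\Psi(\xi)e^{-i\omega\xi}d\xi$ is supported in $[-\tau,\tau]$. Then $K_\Psi(t,b)=0$ for $|t-b|>\tau$. This is finite propagation speed for the wave equation of $-d^2/dt^2+t^2/4$, which has eigenfunctions $\psi_m$ and eigenvalues $m+1/2$. For the method, see Cheeger, Gromov, and Taylor (1982).
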